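# The small-feedback series for long-time average cost: convergence for limit cycles and the exact rate of divergence for tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-feedback method of Huang and Chernyshenko expands a sum-of-squares bound on the long-time average cost in a small parameter. We ask whether the expansion of the best such bound converges. We consider single-input polynomial systems whose uncontrolled part consists of $d$ oscillators with phase symmetry, with a stable nonresonant torus that is the costliest uncontrolled regime. The input has small amplitude and is penalized by $u^2/\epsilon$. The optimal bound then has an asymptotic series $\sum C_k\epsilon^k$, and suitable solutions of the sequential algorithm reproduce it to any prescribed order. For $d=1$ the series converges. For $d\ge2$, every nonresonant frequency vector and every phase-invariant cost with nonzero gradient on the torus, it diverges for almost every actuator of degree at most $d_g$, where $d_g\ge 2$ is arbitrary. The rate is determined exactly: $\limsup \log|C_k|/(k\log k)=1+\tau$, where $\tau$ is the Diophantine exponent of the frequencies. For almost all frequencies this number is $d$. For these systems no convergent expansion, and no sum-of-squares program of fixed degree, is optimal to all orders. The results are applied to a model of one and of two cylinder wakes.

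**Keywords:** Sum of squares; Long-time average; Small feedback; Divergent series; Small divisors

## 1. Introduction

When an oscillating system is too expensive to stabilize, a modest control may still lower its long-time average cost. Chernyshenko et al. [3] suggested designing such a control by minimizing an upper bound on the average, certified by a tunable function and a sum-of-squares (SOS) identity. For a given controller, bounds of this kind are arbitrarily sharp on compact invariant domains [4, 5]. Minimizing over the controller and the tunable function together is a non-convex problem.

Huang and Chernyshenko [1] avoid the non-convexity by expanding the controller, the tunable function and the bound in a parameter $\epsilon$, and solving one convex problem per order. The later paper [2] derives the smallness of the control from a high control penalty. Theorem 1 of [1] assumes that the series converge, which is described there as hard to check. Theorem 2 of [1] dispenses with convergence but treats only the first order. Neither result says whether a convergent expansion can represent the optimum.

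For regulation near an equilibrium, the expansion of the optimal cost in the state converges [6]. For oscillations, the relevant comparison is with Hamiltonian perturbation theory, where factorial upper estimates are classical [7] and formal expansions approximate effective Hamiltonians [8]. Pérez-Marco [9] showed that Birkhoff normal forms either always converge or generically diverge. Gong [10] found divergent examples for Liouville frequencies, Krikorian [11] proved generic divergence, and Fayad [12] gave explicit examples. These divergence proofs use perturbations with infinitely many adjustable coefficients, and they do not determine the growth rate. In an SOS problem the data have fixed degree, so only finitely many coefficients are available.

The present work treats oscillators with phase symmetry, under the assumptions (A1) and (A2) of Section 3. The optimal bound has a unique asymptotic series (Theorem 1), which the algorithm of [1] can reach to any finite order (Theorem 2). With one frequency the series converges (Theorem 3). The main result, Theorem 4, concerns two or more nonresonant frequencies. For a fixed phase-invariant cost with nonzero gradient on the torus, and almost every quadratic actuator, the series diverges with Gevrey order exactly $1+\tau$. We know of no earlier determination of the exact order of such a series within a polynomial family of fixed degree.

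Three ideas are borrowed. The passage from one large coefficient to almost all data follows Pérez-Marco [9]. A parameter that shifts the frequencies across resonances is used by Fayad [12]. The positivity of expansions with one-sided Fourier modes goes back to Greene and Percival [13]. The new step is to isolate one resonance and estimate its strength while the degree of the data stays fixed.

Section 2 collects the known results that are used, and Section 3 states the problem. Section 4 contains the theorems and their proofs. Wake models are treated in Section 5, and Section 6 lists what remains open.

## 2. Background

### 2.1. SOS certificates and bounds on a compact set

Let $E$ be a polynomial on $\mathbb R^n$ such that $\mathcal D=\{E\ge0\}$ is compact. Write $\mathcal Q$ for the set of polynomials $\Sigma_0+\Sigma_1E$ with $\Sigma_0,\Sigma_1$ SOS.

**Lemma 1** (Putinar [14]; Scherer and Hol [15]). *A polynomial that is positive on $\mathcal D$ belongs to $\mathcal Q$. If a symmetric polynomial matrix $Q$ is positive definite on $\mathcal D$, then $\mathbf m^TQ\mathbf m\in\mathcal Q$ for every polynomial vector $\mathbf m$.*

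**Lemma 2** (Tobasco, Goluskin and Doering [4]). *Let $\mathcal D$ be forward invariant under a smooth vector field $X$, and let $\Psi$ be continuous. Then*
$$\max_\mu\int\Psi\,d\mu=\inf_{V\in C^1}\max_{\mathcal D}\,(\Psi+X\cdot\nabla V),$$
*where $\mu$ runs over the ergodic invariant probability measures on $\mathcal D$.*

### 2.2. Size of polynomials

Part (i) below is Bernstein's lemma (see [9]) applied in each variable. Part (ii) is the inequality of Brudnyi and Ganzburg [16].

**Lemma 3.** *Let $B\subset\mathbb R^P$ be a cube and $p$ a polynomial of degree at most $m$.*

*(i) If $B'\subset\mathbb C^P$ is bounded, then $\sup_{B'}|p|\le A^m\sup_B|p|$, where $A$ depends only on $B$ and $B'$.*

*(ii) If $B''\subset B$ has Lebesgue measure $|B''|>0$, then $\sup_B|p|\le(4P|B|/|B''|)^m\sup_{B''}|p|$.*

## 3. Problem Formulation

Let $x=(z,y)\in\mathbb C^d\times\mathbb R^{n-2d}$, fix $r_1,\dots,r_d>0$, and put
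$$h=(|z_1|^2-r_1^2,\dots,|z_d|^2-r_d^2,\;y).$$
We consider $\dot x=f(x)+g(x)u$ with scalar $u$. The actuator $g$ is any polynomial vector field. The drift $f$ is given by
$$\dot z_j=\Lambda_j(h)z_j,\qquad \dot y=\Gamma(h),\tag{1}$$
with complex polynomials $\Lambda_j$ and a real polynomial vector $\Gamma$. This class contains coupled Landau oscillators and the wake model of [1]. Without control, $h$ obeys a closed polynomial system $\dot h=Z(h)$. Let $\mathcal T$ be the torus $\{h=0\}$, and let $\langle\cdot\rangle$ denote the uniform average over $\mathcal T$.

The cost is $\Phi=\Phi_0(x)+u^2/\epsilon$, with $\Phi_0$ polynomial. Some normalization of the control is needed: the first-order problem of [1] is homogeneous in its unknowns, so without one its value is $0$ or $-\infty$. We use the expensive-control normalization, as in [2].

**(A1)** $Z(0)=0$, the matrix $Z'(0)$ is Hurwitz, and $\omega=\operatorname{Im}\Lambda(0)$ satisfies $\nu\cdot\omega\ne0$ for all $\nu\in\mathbb Z^d\setminus\{0\}$.

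**(A2)** $\mathcal T$ lies in the interior of $\mathcal D$, and $f\cdot\nabla E>0$ where $E=0$. The uniform measure on $\mathcal T$ is the only $f$-invariant probability measure on $\mathcal D$ that maximizes $\int\Phi_0\,d\mu$.

For $d\ge2$, with $|\nu|=\sum|\nu_j|$, the Diophantine exponent is
$$\tau=\limsup_{|\nu|\to\infty}\frac{-\log|\nu\cdot\omega|}{\log|\nu|}\in[d-1,\infty].$$
It equals $d-1$ for almost every $\omega$. For $d=2$, the number $1+\tau$ is the irrationality exponent of $\omega_1/\omega_2$.

By (A1) there are a Euclidean norm $|h|$, extended to complex $h$, and $c,\rho>0$ such that the flow $\phi_t$ of $Z$ satisfies
$$|\phi_t h|\le e^{-ct}|h|\qquad(t\ge0,\ |h|\le8\rho).$$
We take $\rho$ so small that $r_j^2+h_j\ne0$ on this complex ball and, under (A2), that $\{x:|h|\le8\rho\}\subset\mathcal D$. Put $\mathcal N=\{x:|h|\le\rho\}$. Fix $\eta>0$ so small that $\mathcal N$ and $\mathcal D$ are forward invariant for all inputs with $|u|\le\eta$.

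The constraint function of [1] is $F=(f+gu)\cdot\nabla V+\Phi-C$. Completing the square gives
$$F=H_\epsilon(V)+\frac1\epsilon\Big(u+\frac\epsilon2\,g\cdot\nabla V\Big)^2-C,\qquad H_\epsilon(V)=f\cdot\nabla V+\Phi_0-\frac\epsilon4(g\cdot\nabla V)^2.\tag{2}$$
The optimal small-feedback bound is
$$C^*(\epsilon)=\inf\{C:\ u,V\text{ polynomial},\ |u|\le\eta\text{ on }\mathcal D,\ -F\in\mathcal Q\}.\tag{3}$$
The amplitude restriction excludes controllers that destroy the oscillation altogether.

Substituting $u=\sum_{k\ge1}\epsilon^k\hat u_k$, $V=\sum\epsilon^k\hat V_k$ and $C=\sum\epsilon^k\hat C_k$ gives $F=\sum\epsilon^kF_k$, where $F_0=f\cdot\nabla\hat V_0+\Phi_0-\hat C_0$ and
$$F_k=f\cdot\nabla\hat V_k+\sum_{i=1}^k\hat u_i\,g\cdot\nabla\hat V_{k-i}+\sum_{i=1}^k\hat u_i\hat u_{k+1-i}-\hat C_k\qquad(k\ge1).\tag{4}$$
On the domain $\mathcal D$, step $k$ of algorithm **A-II** of [1] freezes the earlier unknowns and solves
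$$\min\hat C_k\quad\text{s.t.}\quad -F_k+\sum_{j<k}S_jF_j\in\mathcal Q\tag{5}$$
over polynomials $\hat V_k$, $\hat u_k$ (absent for $k=0$) and $S_j$. We impose no degree limits.

Below, $A$ denotes positive constants that may change from line to line. They do not depend on $k$, $N$, $\nu$ or $\epsilon$.

## 4. The small-feedback series

### 4.1. Formal solution

Near $\mathcal T$ we use the coordinates $(\theta,h)$, where
$$\theta_j=\arg z_j+\int_0^\infty\big(\operatorname{Im}\Lambda_j(\phi_th)-\omega_j\big)\,dt .$$
In these coordinates $f\cdot\nabla=\omega\cdot\partial_\theta+Z\cdot\partial_h$. Let $\mathcal A_m$ be the space of functions $p=\sum_{|\nu|\le m}p^\nu(h)e^{i\nu\cdot\theta}$ with coefficients holomorphic in $|h|<8\rho$. For $r<8\rho$ put $\|p\|_r=\sum_\nu\sup_{|h|\le r}|p^\nu|$. This norm is submultiplicative. Every polynomial in $x$, and every component of $g$ in the new coordinates, lies in $\mathcal A=\bigcup_m\mathcal A_m$. Let $\delta_m=\min_{0<|\nu|\le m}|\nu\cdot\omega|$.

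**Lemma 4.** *For $p\in\mathcal A_m$, the equation $f\cdot\nabla v+p=\langle p\rangle$ has a unique solution $v\in\mathcal A$ with $\langle v\rangle=0$. It lies in $\mathcal A_m$, and $\|v\|_r\le(2/c+1/\delta_m)\|p\|_r$. If $p=O(|h|^j)$ with $j\ge1$, then $v=O(|h|^j)$.*

*Proof.* Take
$$v^\nu(h)=-\frac{p^\nu(0)}{i\nu\cdot\omega}+\int_0^\infty e^{i\nu\cdot\omega t}\big(p^\nu(\phi_th)-p^\nu(0)\big)\,dt,$$
omitting the first term when $\nu=0$. For $|h|\le r$ the Schwarz lemma bounds the integrand by $2e^{-ct}\sup_{|h|\le r}|p^\nu|$. This gives the norm estimate, and the formula gives the order of vanishing. A solution of the homogeneous equation satisfies $v^\nu(\phi_th)=e^{-i\nu\cdot\omega t}v^\nu(h)$. The left side converges as $t\to\infty$, so $v$ is constant. ∎

Hence $H_\epsilon(V)=C$ has a unique formal solution $V=\sum\epsilon^kV_k$, $C=\sum\epsilon^kC_k$ with $V_k\in\mathcal A$ and $\langle V_k\rangle=0$. With $G_k=g\cdot\nabla V_k$, it is given by
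$$p_0=\Phi_0,\qquad p_k=-\frac14\sum_{i+j=k-1}G_iG_j,\qquad C_k=\langle p_k\rangle,\qquad f\cdot\nabla V_k+p_k=C_k.\tag{6}$$
We call $\sum C_k\epsilon^k$ the *small-feedback series*. Its definition needs only (A1). By induction, $C_k$ is a polynomial in the coefficients of the data, of degree $2k$ in $g$ and $k+1$ in $\Phi_0$. If $\Phi_0$ and the components of $g$ lie in $\mathcal A_D$, then $p_k,V_k\in\mathcal A_{D(3k+1)}$.

**Lemma 5.** *There is $A$ such that, with $B_N=AN(1+1/\delta_{4DN})$,*
$$\|G_k\|_{2\rho}\le AB_N^k\quad(0\le k\le N),\qquad |C_k|\le AkB_N^{k-1}\quad(1\le k\le N).$$
*If $d\ge2$ and $\sigma>\tau$, then $B_N=O(N^{1+\sigma})$.*

*Proof.* Put $\rho_k=4\rho-2\rho k/(N+1)$ and $n_k=\|G_k\|_{\rho_{k+1}}$. Then $n_0\le A_0:=\|G_0\|_{4\rho}$. For $1\le k\le N$, Cauchy's estimate and Lemma 4 give
$$n_k\le AN\|V_k\|_{\rho_k}\le B'\sum_{i+j=k-1}n_in_j,\qquad B'=AN(1+1/\delta_{4DN}).$$
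The Catalan numbers are at most $4^k$, so $n_k\le A_0(4A_0B')^k$. The estimate of $C_k$ follows from (6), and the last assertion from the definition of $\tau$. ∎

### 4.2. Optimality to all orders

Write $C^{[N]}=\sum_{k\le N}\epsilon^kC_k$ and $V^{[N]}=\sum_{k\le N}\epsilon^kV_k$.

**Theorem 1.** *Assume (A1) and (A2). For each $N$,*
$$C^*(\epsilon)=C^{[N]}+O(\epsilon^{N+1})\qquad(\epsilon\to0^+).$$
*No trajectory starting in $\mathcal N$, under any measurable input with $|u|\le\eta$, has average cost below $C^{[N]}-O(\epsilon^{N+1})$. If $d\ge2$ and $\sigma>\tau$, there is $A$ such that*
$$|C^*(\epsilon)-C^{[N]}|\le(A\epsilon N^{1+\sigma})^{N+1}\quad\text{whenever }N\ge1,\ A\epsilon N^{1+\sigma}\le1.\tag{7}$$

*Proof.* Let $N\ge1$ and $\epsilon B_N\le1/2$. By (6),
$$H_\epsilon(V^{[N]})-C^{[N]}=-\frac14\sum_{i,j\le N,\ i+j\ge N}\epsilon^{i+j+1}G_iG_j .$$
By Lemma 5, its modulus on $\mathcal N$ is at most $\Delta=A\epsilon N(\epsilon B_N)^N$.

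For the lower bound, take a trajectory starting in $\mathcal N$. It stays in $\mathcal N$, and by (2) it satisfies $\Phi+\frac{d}{dt}V^{[N]}\ge C^{[N]}-\Delta$. Its average cost is therefore at least $C^{[N]}-\Delta$. So is every $C$ that is feasible in (3).

For the upper bound, let $\chi$ be a smooth cutoff equal to $1$ on $\mathcal N$ and supported in $|h|<2\rho$. Put $u=-\frac\epsilon2\chi\,g\cdot\nabla V^{[N]}$. Lemma 5 gives $|u|\le A\epsilon$ and $|C^{[N]}-C_0|\le A\epsilon$. Let $\mu$ be an ergodic measure of the closed loop. Since $\mathcal N$ is forward invariant, $\mu(\mathcal N)$ is $0$ or $1$. If it is $1$, then (2) gives $\int\Phi\,d\mu\le C^{[N]}+\Delta$.

As $\epsilon\to0$, the measures with $\mu(\mathcal N)=0$ accumulate only at $f$-invariant measures that vanish on the interior of $\mathcal N$. The latter form a compact set. By (A2), $\int\Phi_0\,d\mu$ stays below $C_0=\langle\Phi_0\rangle$ on this set by a fixed margin. Hence, for small $\epsilon$, the measures with $\mu(\mathcal N)=0$ have $\int\Phi\,d\mu<C^{[N]}$.

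For any $C>C^{[N]}+\Delta$, Lemma 2 now provides $V\in C^1$ with $F<0$ on $\mathcal D$. Approximate $u$ uniformly and $V$ in $C^1$ by polynomials, and apply Lemma 1. This gives $C^*\le C^{[N]}+\Delta$. Estimate (7) follows from $B_N=O(N^{1+\sigma})$. ∎

Choosing $N=\lfloor(eA\epsilon)^{-1/(1+\sigma)}\rfloor$ in (7) makes the error at most $\exp(-(eA\epsilon)^{-1/(1+\sigma)})$.

**Theorem 2.** *Assume (A1) and (A2). For each $N$, steps $0,\dots,N$ of **A-II** have successive optimal solutions with $\hat C_k=C_k$ for all $k\le N$.*

*Proof.* Choose $M$ with $2M>N$. Put $\ell=|h|^2$ and $\mathbf m=h^{\otimes M}$, using orthonormal coordinates for $h$, so that $|\mathbf m|^2=\ell^M$. Write $\dot\ell=f\cdot\nabla\ell$.

Let $z^\nu$ be the product of the factors $z_j^{\nu_j}$ for $\nu_j\ge0$ and $\bar z_j^{-\nu_j}$ for $\nu_j<0$. Each function in $\mathcal A$ is uniquely a finite sum of the $z^\nu$ times holomorphic functions of $h$. It is a polynomial in $x$ exactly when these functions are polynomials. Two facts follow. Each function in $\mathcal A$ agrees with a polynomial up to $O(|h|^{2M})$. Each real polynomial that is $O(|h|^{2M})$ has the form $\mathbf m^TQ\mathbf m$ with $Q$ symmetric and polynomial.

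*Order zero.* Take a polynomial $P=V_0+O(|h|^{2M})$. Then
$$R:=f\cdot\nabla P+\Phi_0-C_0=\mathbf m^TQ_R\mathbf m .$$
Let $\Psi\ge0$ be continuous, supported in $\mathcal N$ and positive on $\mathcal T$. By (A2), $\int(R-\Psi)\,d\mu<0$ for every $f$-invariant $\mu$. Lemma 2 gives $W_1\in C^1$ with $R-\Psi+f\cdot\nabla W_1<0$ on $\mathcal D$. Define
$$W=\chi_1(\ell)W_1+K\chi_2(\ell).$$
Here $\chi_1$ is smooth, equal to $0$ for $|h|\le\rho/2$ and to $1$ for $|h|\ge\rho$. The function $\chi_2$ is smooth, nondecreasing, equal to $\ell^M$ for $|h|\le\rho$, and constant for $|h|\ge2\rho$.

Where $|h|\ge\rho$ we have $R+f\cdot\nabla W<0$, because $\chi_2'\dot\ell\le0$. On $\mathcal N$ we have $R+f\cdot\nabla W\le(A-2cKM)\ell^M$. For large $K$ it follows that $R+f\cdot\nabla W\le-c'\ell^M$ on $\mathcal D$, with some $c'>0$.

The function $W/\ell^M$ is $C^1$ and equals $K$ near $\mathcal T$. Let $\tilde W$ be a polynomial close to it in $C^1(\mathcal D)$, and put $\hat V_0=P+\ell^M\tilde W$ and $\hat C_0=C_0$. Since $|\dot\ell|\le A\ell$, we still have $F_0\le-c'\ell^M/2$. Write $-\dot\ell=h^TJ(h)h$, with $J$ symmetric and polynomial and $J(0)$ positive definite. Then
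$$-F_0=\mathbf m^TQ\mathbf m,\qquad Q=-Q_R-(f\cdot\nabla\tilde W)\,I+M\tilde W\,(I\otimes J).$$
For large $K$ and a good approximation, $Q$ is positive definite on $\mathcal T$. Off $\mathcal T$ it is positive in the direction of $\mathbf m$. By compactness, as in Finsler's lemma,
$$Q_0=Q+\lambda(|\mathbf m|^2I-\mathbf m\mathbf m^T)$$
is positive definite on $\mathcal D$ for large $\lambda$. Lemma 1 gives $-F_0=\mathbf m^TQ_0\mathbf m\in\mathcal Q$.

*Higher orders.* Put $\hat u_k=-\frac12g\cdot\nabla\hat V_{k-1}$. Then (4) becomes $F_k=f\cdot\nabla\hat V_k+\hat p_k-\hat C_k$, where $\hat p_k$ is formed from the $\hat V_i$ as in (6). Let $\hat C_k=\langle\hat p_k\rangle$. By Lemma 4 we can choose a polynomial $\hat V_k$ with $F_k=O(|h|^{2M})$, so that $F_k=\mathbf m^TQ_k\mathbf m$. For large $\lambda$ the matrix $\lambda Q_0-Q_k$ is positive definite on $\mathcal D$. Thus the constraint in (5) holds with $S_0=-\lambda$ and all other $S_j=0$.

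These solutions are optimal. All earlier $F_j$ vanish on $\mathcal T$, so any feasible point of step $k$ has $\langle F_k\rangle\le0$. Moreover $\langle f\cdot\nabla\hat V_k\rangle=0$ for every choice of $\hat V_k$, which settles $k=0$. For $k=1$, our $\hat u_1$ minimizes $\hat u_1g\cdot\nabla\hat V_0+\hat u_1^2$ pointwise. For $k\ge2$, the unknown $\hat u_k$ is multiplied in (4) by $g\cdot\nabla\hat V_0+2\hat u_1=0$.

Finally, induction with Lemma 4 shows that, for $k<2M$, both $\hat p_k-p_k$ and $\hat V_k-V_k-\text{const}$ are $O(|h|^{2M-k})$. Hence $\hat C_k=C_k$ for $k\le N$. ∎

**Remark 1.** The optimal solutions of (5) are not unique, and those constructed above depend on $N$. We do not claim that other choices return the same coefficients. By Theorem 1, however, no other series is optimal to all orders.

### 4.3. One frequency

**Theorem 3.** *Assume (A1) with $d=1$. For all polynomial $g$ and $\Phi_0$, the small-feedback series has a positive radius of convergence.*

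*Proof.* Since $\omega\ne0$, for small $|\epsilon|$ the equation $H_\epsilon(V)=C$ can be solved for $\partial_\theta V$:
$$\partial_\theta V+\mathcal H(\theta,h,\partial_hV,C,\epsilon)=0 .$$
Here $\mathcal H(\theta,h,p,C,\epsilon)$ is analytic, and it equals $(Z\cdot p+\Phi_0-C)/\omega$ at $\epsilon=0$. Consider the system $h'=\partial_p\mathcal H$, $p'=-\partial_h\mathcal H$, with $\theta$ as time.

At $\epsilon=0$ it has the $2\pi$-periodic solution $h=0$, $p=\partial_hV_0(\theta,0)$. The monodromy matrix is block triangular, with diagonal blocks $e^{2\pi Z'(0)/\omega}$ and its inverse transpose. So $1$ is not a multiplier, and the periodic solution continues analytically in $(C,\epsilon)$. Its action
$$\mathcal S(C,\epsilon)=\int_0^{2\pi}(p\cdot h'-\mathcal H)\,d\theta$$
is analytic, and $\mathcal S(C,0)=2\pi(C-C_0)/\omega$. Therefore $\mathcal S=0$ defines an analytic function $C=\tilde C(\epsilon)$.

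Fix $N$. The equation $h'=\partial_p\mathcal H(\theta,h,\partial_hV^{[N]},C^{[N]},\epsilon)$ has a periodic solution of size $O(\epsilon)$, because $h=0$ is hyperbolic at $\epsilon=0$. The pair $V^{[N]},C^{[N]}$ solves the Hamilton–Jacobi equation up to $O(\epsilon^{N+1})$ in $C^1$. Hence this solution, together with $p=\partial_hV^{[N]}$, solves the Hamiltonian system up to $O(\epsilon^{N+1})$. Its action is $\oint dV^{[N]}+O(\epsilon^{N+1})=O(\epsilon^{N+1})$. Since $1$ is not a multiplier, it lies within $O(\epsilon^{N+1})$ of the exact periodic solution in $C^1$. It follows that $\mathcal S(C^{[N]},\epsilon)=O(\epsilon^{N+1})$, and so $\tilde C=C^{[N]}+O(\epsilon^{N+1})$. Thus the $C_k$ are the Taylor coefficients of $\tilde C$. ∎

### 4.4. Several frequencies

Call $\Phi_0$ *phase-invariant* if it is a polynomial in $h$. In that case $V_0$ depends only on $h$, and differentiating (6) gives
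$$\mathbf w:=\partial_hV_0(0)=-Z'(0)^{-T}\partial_h\Phi_0(0).$$

**Theorem 4.** *Assume (A1) with $d\ge2$. For all polynomial $g$ and $\Phi_0$,*
$$\limsup_{k\to\infty}\frac{\log|C_k|}{k\log k}\le1+\tau .\tag{8}$$
*Equality holds in each of the following cases, including when $\tau=\infty$.*

*(i) $\Phi_0$ is any fixed phase-invariant cost with $\partial_h\Phi_0(0)\neq0$, and $g$ is Lebesgue almost any vector field of degree at most $d_g$. Here $d_g\ge2$ is arbitrary, and $d_g=1$ is allowed if $\mathbf w$ has a nonzero $y$-component.*

*(ii) $(g,\Phi_0)$ is Lebesgue almost any pair of degrees at most $d_g$ and $d_\Phi$, where $d_g,d_\Phi\ge2$ are arbitrary.*

The lower bound comes from a model equation on the torus, which describes a particle in $d$ travelling waves. Let $\mathbf 1=(1,\dots,1)$, $\partial=\mathbf 1\cdot\partial_\theta$ and $\Omega=\omega+s\mathbf 1$. The equation is
$$\Omega\cdot\partial_\theta S+\tfrac12(\partial S)^2+U=\mathcal K,\qquad U=\sum_{j=1}^d\big(\xi_je^{i\theta_j}+\xi_j'e^{-i\theta_j}\big).\tag{9}$$
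It has a unique formal solution in powers of $(s,\xi,\xi')$ with $\langle S\rangle=0$ and $\mathcal K$ independent of $\theta$. The monomial $\xi^\mu\xi'^{\mu'}$ always carries the Fourier mode $\mu-\mu'$. Therefore
$$\mathcal K=\sum_\mu\mathcal K_\mu(s)\,\xi^\mu\xi'^\mu,\qquad \mathcal K_\mu(s)=\sum_m\mathcal K_{\mu,m}s^m .$$

**Lemma 6.** *Let $\sigma\ge1/2$. Suppose that $\nu$ has nonnegative entries, $q=|\nu|$, and*
$$q^\sigma|\nu\cdot\omega|\le1,\qquad q^\sigma|\nu\cdot\omega|\le|\lambda|^\sigma|\lambda\cdot\omega|\quad\text{for all }\lambda\in\mathbb Z^d\text{ with }0<|\lambda|\le q.\tag{10}$$
*If $q$ is large, there is $m$ such that, with $k=m+2q-1$,*
$$\log|\mathcal K_{\nu,m}|\ge(1+\sigma-o(1))\,k\log k,$$
*where $o(1)\to0$ as $q\to\infty$.*

*Proof.* For $\lambda\in\mathbb Z^d$ with $\mathbf 1\cdot\lambda\ne0$, put
$$s_\lambda=-\frac{\lambda\cdot\omega}{\mathbf 1\cdot\lambda},\qquad D_\lambda=\frac1{s_\lambda-s}.$$
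Put $D_\lambda=0$ if $\mathbf 1\cdot\lambda=0$. Note that $D_{-\lambda}=D_\lambda$. Let $\delta=|\nu\cdot\omega|$, so that $|s_\nu|=\delta/q$, and let
$$L=\log(1/|s_\nu|)\ge(1+\sigma)\log q .$$

*Step 1: the resonance $\nu$ is isolated.* We claim that
$$|s_\lambda|\ge\tfrac98|s_\nu|\qquad\text{if }|\lambda_j|\le\nu_j\text{ for all }j,\quad \lambda\ne\pm\nu,\quad \mathbf 1\cdot\lambda\ne0.\tag{11}$$
Replacing $\lambda$ by $-\lambda$ if necessary, write $\mathbf 1\cdot\lambda=\vartheta q$ with $0<\vartheta<1$. By (10), $|\lambda\cdot\omega|\ge\delta$, which proves (11) when $\vartheta\le8/9$. If $\vartheta>8/9$, then $0<|\nu-\lambda|=(1-\vartheta)q<q/9$. In that case (10) gives $|(\nu-\lambda)\cdot\omega|\ge9^\sigma\delta\ge3\delta$. Hence $|\lambda\cdot\omega|\ge2\delta$, and (11) follows.

*Step 2: the double pole.* Let $P=\partial S$ and $T=U+\frac12P^2$. Denote the coefficients of $\xi^\mu\xi'^{\mu'}e^{i(\mu-\mu')\cdot\theta}$ in these series by $P_{\mu\mu'}$ and $T_{\mu\mu'}$. They are rational functions of $s$, and (9) gives
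$$P_{\mu\mu'}=D_{\mu-\mu'}T_{\mu\mu'},\qquad \mathcal K_\mu=T_{\mu\mu}.$$
Iteration expresses $\mathcal K_\nu$ as a sum over planar binary trees with $2q$ leaves. Of these leaves, $\nu_j$ are labelled by the unit vector $e_j$ and $\nu_j$ by $-e_j$. A tree contributes $2^{1-2q}\prod D_{\lambda(v)}$. The product runs over its $4q-2$ non-root vertices $v$, and $\lambda(v)$ is the sum of the labels of the leaves at or below $v$. There are at most $(8d)^{2q}$ labelled trees.

Every $\lambda(v)$ satisfies $|\lambda_j|\le\nu_j$. The value $\lambda(v)=\nu$ occurs only if the leaves below $v$ are exactly the positively labelled ones, and similarly for $-\nu$. Each of these two values therefore occurs at most once in a tree. Both occur only when the two vertices are the children of the root. Such trees sum to $P_{\nu0}P_{0\nu}=P_{\nu0}^2$.

By (11), $|D_\lambda|\le16/|s_\nu|$ on the disc $|s|\le\frac{17}{16}|s_\nu|$ for all other factors. Consequently the function
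$$\tilde{\mathcal K}(\varsigma)=(1-\varsigma)^2\mathcal K_\nu(s_\nu\varsigma)$$
is holomorphic in $|\varsigma|\le17/16$, and
$$|\tilde{\mathcal K}(\varsigma)|\le e^{AqL},\qquad \tilde{\mathcal K}(1)=s_\nu^{-2}\big(\operatorname{Res}_{s=s_\nu}P_{\nu0}\big)^2.\tag{12}$$

*Step 3: the residue is not too small.* The signs of the $D_\lambda$ vary, so we pass to a series with positive coefficients. Set $\xi'=0$ and $a_j=-\xi_je^{i\theta_j}$, so that $P=\sum_\mu(-1)^{|\mu|}P_{\mu0}a^\mu$. Let
$$\mathcal L=\sum_j\Omega_ja_j\partial_{a_j},\qquad\mathcal E=\sum_ja_j\partial_{a_j}.$$
Applying $\partial$ to (9) gives $\mathcal LP+P\,\mathcal EP=\sum_ja_j$. Define $Y=\sum_{\mu\ne0}Y_\mu(s)a^\mu$ recursively by
$$\mathcal LY=P(ae^Y).\tag{13}$$
Since $\mathcal L(a_je^Y)=a_je^Y(\Omega_j+\mathcal LY)$, the chain rule gives
$$\mathcal L^2Y=(\mathcal LP+P\,\mathcal EP)(ae^Y)=e^Y\sum_ja_j .$$
In terms of coefficients,
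$$(\mu\cdot\Omega)^2Y_\mu=R_\mu,\qquad R_\mu:=\text{the coefficient of }a^\mu\text{ in }e^Y\sum_ja_j .\tag{14}$$

Consider multi-indices $\mu\le\nu$ with $\mu\ne0,\nu$. By (11), $P_{\mu0}$ and $Y_\mu$ are regular at $s_\nu$, and $0<|\mu\cdot\Omega|\le Aq$ at that point. The point $s_\nu$ is real, so induction in (14) shows that these $Y_\mu(s_\nu)$ are positive. At $s=s_\nu$ we therefore have $R_{e_j}=1$, and $R_\mu\ge Y_{\mu-e_j}$ whenever $\mu\le\nu$, $|\mu|\ge2$ and $\mu_j>0$. Following any monotone lattice path from $0$ to $\nu$ gives
$$R_\nu(s_\nu)\ge(Aq)^{-2q}.$$

The coefficient of $a^\nu$ on the left of (13) is $(\nu\cdot\Omega)Y_\nu=R_\nu/(q(s-s_\nu))$. On the right it is $(-1)^qP_{\nu0}$ plus terms regular at $s_\nu$. So the residue in (12) has modulus $R_\nu(s_\nu)/q$. Since $|s_\nu|\le1$ and $L\ge\log q$, we obtain
$$|\tilde{\mathcal K}(1)|\ge e^{-AqL}.\tag{15}$$

*Step 4: a large Taylor coefficient.* Let $\kappa_m=\mathcal K_{\nu,m}s_\nu^m$, and let $\tilde\kappa_j$ be the Taylor coefficients of $\tilde{\mathcal K}$ at $0$. Then
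$$\kappa_m-\kappa_{m-1}=\sum_{j\le m}\tilde\kappa_j=\tilde{\mathcal K}(1)-\sum_{j>m}\tilde\kappa_j .$$
By (12) and Cauchy's estimate, the last sum has modulus at most $16\,e^{AqL}(16/17)^m$. For $m=\lceil qL^2\rceil$ and large $q$, this is less than $|\tilde{\mathcal K}(1)|/2$ by (15). Replacing $m$ by $m-1$ if necessary, we get $|\kappa_m|\ge e^{-AqL}/4$. As $L\to\infty$ with $q$,
$$\log|\mathcal K_{\nu,m}|\ge mL-AqL=(1-o(1))kL .$$
Finally, $\log k\le\log q+2\log L+A\le L/(1+\sigma)+o(L)$, which proves the lemma. ∎

*Proof of Theorem 4.* Inequality (8) is Lemma 5 with $N=k$. For the reverse inequality, let $\mathcal P$ be the space of data: the actuators in case (i), and the pairs in case (ii). In the construction below, $\Phi_0$ is the given cost in case (i), and $\Phi_0=|z_1|^2-r_1^2$ in case (ii). In both cases $\mathbf w\ne0$.

Fix $\sigma$ with $1/2\le\sigma<\tau$. Then $\inf_{\lambda\ne0}|\lambda|^\sigma|\lambda\cdot\omega|=0$. Minimizing this quantity over larger and larger balls yields vectors $\nu$ that satisfy (10), with $|\nu|\to\infty$. Pass to a subsequence lying in one closed orthant. Reverse the orientation of some of the angles $\theta_j$, and with it the signs of the corresponding $\omega_j$, so that all these $\nu$ have nonnegative entries.

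*Embedding the model equation.* Let $g^\circ$ be the linear vector field with components $\pm iz_j$ for which $g^\circ\cdot\nabla=\partial$. It satisfies $g^\circ\cdot\nabla V_0=0$. For parameters $(s,\xi,\xi')$, put
$$\zeta=-2s+\sum_j\frac2{\omega_j}\big(\xi_je^{i\theta_j}+\xi_j'e^{-i\theta_j}\big).$$
This is the restriction to $\mathcal T$ of an affine function $\tilde\zeta$ of $z$ and $\bar z$.

There is a vector field $g^\bullet$ of degree at most one with $g^\bullet\cdot\nabla V_0=1$ on $\mathcal T$. If $\mathbf w$ has a nonzero $y$-component, take a constant field in that direction. Otherwise take a multiple of the radial field of some $z_j$ with $w_j\ne0$. Then
$$g=g^\circ+\gamma\,\tilde\zeta\,g^\bullet\tag{16}$$
has degree at most $d_g$. For complex $\gamma,s,\xi,\xi'$ it defines a point of the complexification of $\mathcal P$, where the polynomials $C_k$ are still given by (6).

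For the actuator (16), $G_0$ is divisible by $\gamma$, and $G_0=\gamma\zeta$ on $\mathcal T$. By induction in (6), $V_k$, $G_k$ and $C_k$ are divisible by $\gamma^{k+1}$ for $k\ge1$. Let $v_k$ and $c_k$ be the coefficients of $\gamma^{k+1}$ in $V_k|_{\mathcal T}$ and $C_k$. The coefficient of $\gamma^{k+1}$ in $G_k|_{\mathcal T}$ is then $\partial v_k$. Restricting (6) to $\mathcal T$, we find that $v=\sum_{k\ge1}\epsilon^kv_k$ satisfies
$$\omega\cdot\partial_\theta v-\frac\epsilon4(\zeta+\partial v)^2=\sum_{k\ge1}\epsilon^kc_k .$$

Write $\zeta=-2s+\partial\Xi$, where $\Xi$ is a combination of the functions $e^{\pm i\theta_j}$. Then $\omega\cdot\partial_\theta\Xi=2U$. Multiplying the last equation by $-\epsilon/2$ and setting $S=-\frac\epsilon2(v+\Xi)$ gives
$$\omega\cdot\partial_\theta S+\tfrac12(\epsilon s+\partial S)^2+\epsilon U=-\tfrac12\sum_{k\ge1}\epsilon^{k+1}c_k .$$
After $\epsilon^2s^2/2$ is moved to the right, this is (9) with the parameters $(\epsilon s,\epsilon\xi,\epsilon\xi')$. Hence, for $k=m+2|\nu|-1\ge2$, the coefficient of $\gamma^{k+1}s^m\xi^\nu\xi'^\nu$ in $C_k$ is $-2\mathcal K_{\nu,m}$.

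*From one coefficient to almost all data.* As its parameters range over the unit polydisc, (16) stays in a bounded set. Also, $C_k$ has degree at most $3k+1$ on $\mathcal P$. Let $B\subset\mathcal P$ be any cube. Cauchy's estimate, Lemma 3(i) and Lemma 6 give
$$\log\sup_B|C_k|\ge(1+\sigma-o(1))\,k\log k$$
along an infinite sequence of $k$. By Lemma 3(ii), the subset of $B$ on which
$$|C_k|\le(\log k)^{-(3k+1)}\sup_B|C_k|$$
has measure at most $A|B|/\log k$. This tends to zero, so almost every point of $B$ lies outside that subset for infinitely many $k$ in the sequence. At each such point the upper limit in (8) is at least $1+\sigma$. Taking countably many cubes and countably many $\sigma\uparrow\tau$ completes the proof. ∎

Suppose that (A2) holds and (8) is an equality. Then (7) is false for every $\sigma<\tau$, since letting $\epsilon\to0$ in (7) gives $|C_{N+1}|\le(AN^{1+\sigma})^{N+1}$. Divergence also limits every design based on a convergent series.

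**Corollary 1.** *Assume (A1) and (A2), and suppose that the small-feedback series diverges. Let $\hat C(\epsilon)$ be either of the following:*

*(a) a convergent power series that, for small $\epsilon>0$, bounds the average cost of all trajectories in $\mathcal D$ under some $\epsilon$-dependent feedback with $|u|\le\eta$;*

*(b) the value of (3) when the degrees of $u,V,\Sigma_0,\Sigma_1$ are bounded by a fixed number.*

*Then there are $c'>0$ and $N$ such that $\hat C(\epsilon)-C^*(\epsilon)\ge c'\epsilon^N$ for all small $\epsilon>0$.*

*Proof.* In case (b), $\hat C$ is semialgebraic by the Tarski–Seidenberg theorem. For small $\epsilon>0$ it is therefore either $+\infty$, and there is nothing to prove, or the sum of a convergent Puiseux series. In both (a) and (b), this convergent series must differ from the divergent series $\sum C_k\epsilon^k$ in some first term. By the lower bound in Theorem 1, the difference in that term is positive. By the expansion in Theorem 1, it is the leading term of $\hat C-C^*$. ∎

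## 5. Illustrative example

With $z=a_1+ia_2$, the wake model of [1] is
$$\dot z=\big(\sigma_r-\beta a_3+i(\omega_0+\gamma a_3)\big)z+(g_1+ig_2)u,\qquad \dot a_3=\alpha|z|^2-\sigma_3a_3,$$
and $\Phi_0=\frac12(|z|^2+a_3^2)$. In this section $\alpha,\beta,\gamma,\sigma_r,\sigma_3,g_1,g_2$ are the constants of [1], and $\omega_0$ is the constant called $\omega$ there.

### 5.1. One wake

Put $I=|z|^2$, $a_*=\sigma_r/\beta$ and $I_*=\sigma_3a_*/\alpha$. The drift has the form (1) with $h=(I-I_*,\,a_3-a_*)$, and
$$Z'(0)=\begin{pmatrix}0&-2\beta I_*\\ \alpha&-\sigma_3\end{pmatrix},\qquad \omega=\omega_0+\gamma a_*\approx0.833 .$$
So (A1) holds. To check (A2), let
$$W=\frac{\alpha I}{2\beta}+\frac{(a_3-2a_*)^2}2,\qquad W_*=\frac{\alpha(I-I_*\log I)}{2\beta}+\frac{(a_3-a_*)^2}2 .$$
Without control,
$$\dot W=-\alpha a_*I-\sigma_3a_3(a_3-2a_*),\qquad \dot W_*=-\sigma_3(a_3-a_*)^2 .$$
The first identity shows that a large sublevel set of $W$ can serve as $\mathcal D$. The second, with LaSalle's principle, shows that trajectories with $z\ne0$ tend to the limit cycle. The remaining trajectories tend to the origin, where the cost is lower. Thus (A2) holds.

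Theorems 1–3 apply, so the series converges for the system of [1]. Here
$$\mathbf w=\Big(\frac{a_*+\sigma_3/(2\alpha)}{2\beta I_*},\ -\frac1{2\alpha}\Big)\approx(13.85,\,-23.87),$$
and (6) gives $C_1=-\frac12w_1^2I_*(g_1^2+g_2^2)$. With the constants of [1],
$$C^*(\epsilon)=C_0+C_1\epsilon+O(\epsilon^2),\qquad C_0\approx6.584,\quad C_1\approx-16.3 .$$

### 5.2. Two wakes

Take two uncoupled copies of the uncontrolled model, the second running $\sqrt2$ times faster. Let them share one input, and let $\Phi_0$ be their total energy. A large sublevel set of the sum of the two functions $W$ serves as $\mathcal D$. The energy is largest on the product of the two cycles, where the flow is uniquely ergodic. So (A1) and (A2) hold, with $\tau=1$.

The cost is phase-invariant, and the $a_3$-components of $\mathbf w$ are nonzero. Theorem 4(i) therefore applies with $d_g=1$. For almost every affine actuator $g(x)=\mathbf g_0+\mathbf G_1x$ on $\mathbb R^6$,
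$$\limsup_{k\to\infty}\frac{\log|C_k|}{k\log k}=2 .$$
The largest coefficients thus grow like $(k!)^{2+o(1)}$. Truncation still determines the optimal bound with error $\exp(-\epsilon^{-1/2+o(1)})$ or smaller, by (7). By Corollary 1, every SOS design of fixed degree misses the optimum by at least a power of $\epsilon$.

## 6. Conclusion

For phase-symmetric oscillators satisfying (A1) and (A2), with expensive control of small amplitude, the optimal SOS bound has an asymptotic series that the sequential method of [1] can compute to any finite order. The series converges for a limit cycle. For a torus it diverges for almost all data in the families of Theorem 4, with Gevrey order $1+\tau$. The mechanism is that the feedback shifts the frequencies through resonances that accumulate at $\epsilon=0$. In these cases the series must be truncated, and the exponent in the remainder estimate (7) cannot be taken below $1+\tau$.

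Theorem 4 is an almost-everywhere statement and does not identify an individual divergent actuator. In particular, it leaves open the case of constant actuators with $d\ge2$. Drifts without phase symmetry are also not covered.
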